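# The Price of Latent Groups: Sharp Risk of Sparse Estimation with a Noisy Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector supported on a few groups of variables, $k$ variables in all, can be estimated with risk $k$ when the groups are known. We determine the risk when the groups are seen only through a stochastic block model, which may be too noisy for efficient clustering. With unlimited computation it is still $(1+o(1))k$. In polynomial time we attain $(2\rho+\epsilon)k\log d$, where $d$ is the degree of the network and $\rho$ is an explicit exponent with four phases. A matching lower bound holds for all estimators that are low-degree polynomials in the network and arbitrary functions of the other data. We also show that risk $O(k)$ is attainable in polynomial time at any constant factor below the Kesten–Stigum threshold. The upper bounds require no condition on signal strength. The sharp formula extends to Gaussian regression with $n\gg k\log d$ observations.

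## 1 Introduction

### 1.1 Background

Estimating a $k$-sparse vector in $\mathbb R^p$ under standard Gaussian noise costs about $2k\log(p/k)$ in squared error [6]. The logarithm pays for finding the support. It disappears when the support is a union of large known groups, which is the main statistical argument for the group lasso [14, 18].

### 1.2 Latent groups seen through a network

Often the groups are unknown, and one has only a network on the variables whose communities reflect them. Ghosh and Mukherjee [8] proposed to use such a network through a heat-flow penalty, without clustering it. Their motivation is the noisy case, in which a preliminary clustering goes wrong. Their theorems, however, assume that the groups are the connected components of the network.

This leaves their motivating question open. Can a network that we cannot cluster still deliver the group lasso rate? If it cannot, how much of the gain survives?

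### 1.3 Our contributions

We answer both questions for the stochastic block model (SBM).

* Theorem 1 gives the risk, with its leading constant, over a full phase diagram. It identifies where the network stops improving on the lasso, and it shows that the whole price of latent groups is computational.
* Theorem 2 shows that the group lasso rate is efficiently attainable in a regime where clustering is low-degree hard.
* Theorem 3 carries the upper and lower bounds over to regression with $n\le p$.

The lower bounds are unconditional theorems about low-degree polynomials. They are the usual evidence of computational hardness, and not a proof that every polynomial-time algorithm fails.

## 2 Structured sparsity and block models

Clustering the variables before applying the group lasso was studied in [2]. Graph-structured sparsity [10, 11] uses only the connectedness of the support. In a graph of degree $d$ it replaces $k\log(p/k)$ by a quantity of order $k\log d$. It gives neither the constant nor an indication of whether community structure allows one to do better. The closest work on regression with a random network is that of Nandy and Sen [15]. They find the Bayes risk under a known product prior when $n$, $k$ and $p$ are proportional, a regime with no diverging logarithm to save.

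Clustering with $K$ communities has a low-degree threshold. It is the Kesten–Stigum bound for $K\ll\sqrt p$ [4] and a log-density bound for $K\gg\sqrt p$ [3, 4]. The analogue of the latter for one community is in [7]. It is known that side information on vertices can help below the Kesten–Stigum bound [13]. In our problem that information comes from a worst-case vector, whose entries may vary arbitrarily within and across groups.

We borrow several ideas.

* Algorithm 1 amplifies a weak signal in the manner of the message passing in [9].
* Algorithm 2 adapts the caterpillar search of Bhaskara et al. [1].
* The lower bound uses the framework and triangular recursion of Schramm and Wein [16], and the dual certificates of Sohn and Wein [17].
* Our certificate chooses, for each subgraph, the cheaper of two representations. These correspond to two competing variance terms identified in [3].

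## 3 The model and the price exponent

Let $z_1,\dots,z_p$ be unobserved independent uniform labels in $[K]$. A *group* is a label class, and $\mathcal C(i)$ is the group of $i$. Given the labels, the adjacency matrix $A$ has independent edges, with probability $a$ within groups and $b$ across groups. We assume $0<2b\le a\le 1/2$.

The groups with labels $1,\dots,s$ are *active*, and $S$ is their union. Put
$$m=p/K,\qquad k=sm,\qquad d=pb,\qquad d_{\rm in}=ma,\qquad \lambda=d_{\rm in}^2/d,\qquad L=(\log p)^2 .$$
The numbers $K,s,a,b$ are known. When $b\ll a\ll Kb$, the Kesten–Stigum threshold is at $\lambda=1+o(1)$.

A *signal* is any vector $\beta^*$ supported on $S$. It may be random and may depend on the labels, but given the labels it is independent of $A$. We observe $A$ and
$$Y=\beta^*+\xi,\qquad \xi\sim N(0,I_p)\ \text{independent of }(z,A,\beta^*).$$
This is regression with an orthogonal design, with risk measured in units of $\sigma^2/n$. Let $\mathcal R(\hat\beta)$ be the supremum of $\mathbb E\|\hat\beta-\beta^*\|^2$ over all signals.

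An estimator has *degree $D$* if each coordinate is a polynomial of degree at most $D$ in $A$. Its coefficients may be arbitrary measurable functions of the other data and of independent randomness.

**Scaling (H).** As $p\to\infty$, we have $\log d/\log\log p\to\infty$, $b\le p^{-c}$ for some $c>0$, and
$$d_{\rm in}=d^{\gamma+o(1)},\qquad d_{\rm in}+kb=d^{\zeta+o(1)},\qquad a=b^{\alpha_0+o(1)},$$
for constants $0<\gamma\le\zeta<1$ and $\alpha_0>0$.

Thus an active variable has about $d$ neighbours. Of these, about $d^\zeta$ are active and about $d^\gamma$ lie in its own group. Set
$$\alpha=\min\{\alpha_0,\tfrac12\},\qquad u=\frac{(\gamma-\alpha\zeta)_+}{1-\alpha},\qquad v=1-\zeta+u,$$
and define the *price exponent*
$$\rho=\sup_{0<\kappa\le\alpha}\ (1-\kappa)\Big(v-\frac u\kappa\Big)_+ . \tag{1}$$
We have $0\le u<v\le1$. If $u>0$, then
$$\gamma-u=\alpha(1-v)=\frac{\alpha(\zeta-\gamma)}{1-\alpha}, \tag{2}$$
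and the supremum in (1) is attained at $\kappa=\min\{\alpha,\sqrt{u/v}\}$. This gives four phases.

| Phase | Condition | $\rho$ |
|---|---|---|
| I | $\gamma\ge\alpha$ | $0$ |
| II | $\gamma<\alpha$ and $u>\alpha^2v$ | $(1-\alpha)(1-\gamma/\alpha)$ |
| III | $0<u\le\alpha^2v$ | $(\sqrt v-\sqrt u)^2$ |
| IV | $\gamma\le\alpha\zeta$ | $1-\zeta$ |

The line $\gamma=\alpha$ is the low-degree clustering threshold of [3, 4].

### 3.1 Intuition behind the exponent

The following heuristic is not used in the proofs. Suppose all active coefficients equal $\sqrt{2r\log d}$, and keep only the vertices with $|Y_i|>\sqrt{2t\log d}$, where $t\ge r$. An active vertex then has about $d^g$ retained neighbours in its own group, where $g=\gamma-(\sqrt t-\sqrt r)^2$. It has about $d^{1-t}+d^{\,g+\zeta-\gamma}$ retained neighbours in all.

The retained network can be clustered when $g>\alpha\max\{1-t,\ g+\zeta-\gamma\}$. In phases II and III, $\rho$ is the infimum of those $r$ for which some $t$ works. Larger coefficients reveal their group, and smaller ones can be dropped at a cost of $2\rho\log d$ each.

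## 4 Thresholded diffusion and an algorithm for latent groups

For $U\subseteq[p]$, the *weight* of a group is $\mathrm{wt}_U(\mathcal C)=a|\mathcal C\cap U|$. Write $\deg(j,W)$ for the number of neighbours of $j$ in $W$, and let $T=\lceil\log_2L\rceil$.

The first two routines test whether the group of a vertex $i\notin U$ has weight above or below the order of $\delta$. Both read only edges inside $U\cup\{i\}$.

**Algorithm 1: Diffuse$(i,U,\delta)$.**

1. Independently place each vertex of $U$ in layer $U_t$ with probability $2^{-t}$, $t\ge1$. Set $W_1=U_1$.
2. Say that $j$ *passes step $t$* if $\deg(j,W_t)\ge b|W_t|+2^{-t}\delta$. For $t<T$, let $W_{t+1}$ be the set of vertices of $U_{t+1}$ that pass step $t$.
3. Accept if $i$ passes step $T$.

**Algorithm 2: Guided$(i,U,\delta)$**, with constants $\alpha'$ and $J$, and $\Delta=\delta^{1/\alpha'}$.

1. Assign the vertices of $U$ independently and uniformly to $V_1,V_2,V_3$. Let $V_1^\circ=\{j\in V_1:\deg(j,V_1)\le35\Delta\}$.
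2. A *spreading move* adds to a set all its neighbours in $V_1^\circ$. A *filtering move* intersects a set with the neighbourhood of one vertex of $V_2$. Let $\mathcal W$ consist of $V_1$ and all sets obtained from a singleton in $V_1^\circ$ by at most $J$ filtering moves and at most $(J+1)\log p$ spreading moves.
3. For $W\in\mathcal W$ and $h\in[p]$, form $Z(W,h)=\{j\in V_3:\deg(j,W)\ge h\}$. Accept if Diffuse$(i,Z,\delta)$ accepts for some such set $Z$ with $b|Z|\le\delta^2/L^4$.

Here $|\mathcal W|=p^{O(J)}$. Let **Test** mean Diffuse if $\alpha=1/2$, and Guided if $\alpha<1/2$.

Strong groups act as noise for weaker ones. We therefore remove groups in decreasing order of weight.

**Algorithm 3: Select$(i,U,\delta_1>\dots>\delta_R)$.**

1. Assign the vertices of $U\setminus\{i\}$ independently and uniformly to $R$ parts.
2. For $l=1,\dots,R$, let $U^{(l)}$ consist of the vertices $j$ of part $l$ that Test$(j,U^{(l')},\delta_{l'})$ rejects for every $l'\le l-2$.
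3. Select $i$ if Test$(i,U^{(l)},\delta_l)$ accepts for some $l$.

Given any selection rule, the estimator is
$$\hat\beta_i=Y_i\,\mathbf 1\{i\text{ is selected, or }|Y_i|>\sqrt L\}. \tag{3}$$

## 5 Theoretical guarantees

Inequalities are asserted for all sufficiently large $p$. Algorithms may be randomised.

**Theorem 1 (The price of latent groups).** *Assume (H) and fix $\epsilon>0$.*

*(a) There is a polynomial-time estimator with $\mathcal R(\hat\beta)\le(2\rho+\epsilon)\,k\log d$.*

*(b) There are $c>0$ and a random signal such that every estimator of degree $D\le d^c$ satisfies*
$$\mathbb E\|\hat\beta-\beta^*\|^2\ge(2\rho-\epsilon)\,k\log d .$$

*(c) Over all estimators, $\inf\mathcal R(\hat\beta)=(1+o(1))k$.*

The degree $d^c$ exceeds every power of $\log p$. When $\alpha<1/2$, the exponent of the running time in (a) depends on $\epsilon$.

In phase IV, $\rho\log d\sim\log(p/k)$. So no low-degree estimator improves on the lasso to first order, although the network determines the groups exactly.

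In phases II and III, $\rho<1-\zeta$. So the network strictly improves on the lasso while lying below the clustering threshold. If also $d=p^{o(1)}$ and $k\le p^{1-c}$, the three risks $k\ll k\log d\ll k\log(p/k)$ are of different orders.

With few large active groups, so that $\zeta=\gamma$ and $\alpha=1/2$, the price per variable is asymptotically
$$\log\frac d{d_{\rm in}^2}\quad\text{if }\tfrac14\le\gamma<\tfrac12,\qquad\qquad 2\Big(\sqrt{\log d}-\sqrt{\log d_{\rm in}}\Big)^2\quad\text{if }\gamma\le\tfrac14 .$$
This is the Ingster–Donoho–Jin boundary [5, 12] for detecting $d_{\rm in}$ signals among $d$ observations.

The next result resolves the neighbourhood of the Kesten–Stigum threshold. It does not assume (H).

**Theorem 2 (The group lasso rate without clustering).** *Suppose $d_{\rm in}\ge(\log p)^{10}$ and $k/p\le\lambda(\log p)^{-14}$.*

*(a) There is a polynomial-time estimator with $\mathcal R(\hat\beta)\le Ck\,(1+\log_+(1/\lambda))$, where $C$ is absolute.*

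*(b) If $K\le\sqrt p$, every estimator of degree $D$ has*
$$\mathcal R(\hat\beta)\ge\frac k2\log\frac1{2048(D+1)^4\lambda}.$$

Fix any $\lambda\le1/2$, however small, and let $K\le p^{1/2-c}$. By [4, Theorem 1.3], polynomials in $A$ of degree $p^{\Omega(1)}$ have vanishing correlation with the partition. Yet part (a) attains risk $O(k)$. This confirms the thesis of [8] that the benefit of groups can be had without first clustering the network, though with a different estimator.

## 6 Random designs

Now observe $A$, an $n\times p$ matrix $X$ with independent $N(0,I+ww^\top)$ rows, and
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2I_n).$$
The vector $w$ is a weak common factor of the active covariates, and $w=0$ gives the standard Gaussian design. The unknowns $(\beta^*,w,\sigma_0)$ may depend on the labels as before. Given the labels and the unknowns, $A$, $X$ and $\varepsilon$ are independent.

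For known $\sigma$ and a known constant $C_0\ge1$, we require that $\beta^*$ and $w$ be supported on $S$ and that
$$0<\sigma_0\le\sigma,\qquad\|\beta^*\|\le C_0\sigma,\qquad\|w\|^2\le\frac{2|S|\log d}n .$$
Let $\mathcal R_n(\hat\beta)$ be the supremum of $\mathbb E\|\hat\beta-\beta^*\|^2$ over this class.

**Theorem 3 (Regression).** *Assume (H), $n\le p$ and $n/(k\log d)\to\infty$, and fix $\epsilon>0$. There is a polynomial-time estimator with*
$$\mathcal R_n(\hat\beta)\le(2\rho+\epsilon)\frac{\sigma^2k\log d}n .$$
*For some $c>0$, every estimator of degree at most $d^c$ in $A$, with arbitrary dependence on $(X,y)$, has*
$$\mathcal R_n(\hat\beta)\ge(2\rho-\epsilon)\frac{\sigma^2k\log d}n .$$

The sample size may be far below $k\log(p/k)$. The lower bound uses the unknown factor $w$, and we do not claim it when $w=0$ is known.

## 7 Proofs

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$ for a constant $c>0$, uniformly in the signal. Polynomially many such events hold simultaneously w.o.p.

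For a sum $Z$ of independent indicators with mean $\nu$, Bernstein's inequality gives
$$\mathbb P(|Z-\nu|\ge x)\le2\exp\Big(-\frac{x^2}{2\nu+x}\Big). \tag{4}$$
Hence w.o.p. $Z\le2\nu+L$, and $\nu/2\le Z\le2\nu$ when $\nu\ge L$. We use these facts without comment. W.o.p. all groups have size $(1+o(1))m$, $\max_i\xi_i^2\le L$ and $\|\xi_S\|^2=(1+o(1))k$.

It follows that if w.o.p. no inactive variable is selected, then w.o.p. the estimator (3) satisfies
$$\|\hat\beta-\beta^*\|^2\le(1+o(1))k+\sum_{i\in S\text{ not selected}}\min\{\beta_i^{*2},4L\}. \tag{5}$$
Also $|\hat\beta_i-\beta_i^*|\le|\xi_i|+\sqrt L$ always. By Cauchy–Schwarz, the exceptional events add only $o(1)$ to the risk.

### 7.1 Some auxiliary results

The proofs of these results are in Section 7.3. In the first two, the labels, the set $U$ and the vertex $i\notin U$ are fixed. They therefore apply conditionally whenever $U$ is determined without reading edges inside $U\cup\{i\}$.

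**Lemma 4.** *Let $\delta\ge L^3$, and let $U^+$ be the set of vertices of $U$ in groups of weight greater than $\delta/8$. Suppose $b|U|\le\delta^2/240$ and $b|U^+|\le\delta^2/L^4$. Then w.o.p. Diffuse$(i,U,\delta)$ accepts if $\mathrm{wt}_U(\mathcal C(i))\ge32\delta$, and rejects if $\mathrm{wt}_U(\mathcal C(i))\le\delta/8$.*

**Lemma 5.** *Assume (H). Fix $\alpha'\in(\alpha,1)$ and $g_0>0$, and let $J$ be a sufficiently large constant. Suppose $\delta\ge d^{g_0}$, $b|U|\le\delta^{1/\alpha'}$, and all weights are at most $\delta^{3/2}$. Then w.o.p. Test$(i,U,\delta)$ accepts if $\mathrm{wt}_U(\mathcal C(i))\ge200\delta$, and rejects if $\mathrm{wt}_U(\mathcal C(i))\le\delta/8$.*

For the lower bounds, take $\epsilon\in(0,1)$ and $\theta\in(0,1]$, and write
$$B=8\epsilon^{-2}(D+1)^4,\qquad\omega=a(a/b)^\theta .$$

**Lemma 6.** *Suppose the labels are independent but not necessarily uniform. Let $z_j$ take each active value with probability $\pi_j>0$, and each inactive value with probability at most $\pi_j/\epsilon$. Fix $i$, and put*
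$$x=\mathbf 1\{i\in S\},\qquad\Pi=s\pi_i,\qquad M=\sum_{j\ne i}\pi_j^{1+\theta}.$$
*If $B\omega\max\{1,M\}\le1$, then every polynomial $f(A)$ of degree at most $D$ satisfies*
$$(\mathbb E\,xf)^2\le2\,\Pi^{1+\theta}\,\mathbb Ef^2 .$$

**Proposition 7.** *Suppose $k\le p/2$, $0<\phi\le\theta$ and $B\omega\le1$. Let $\beta_j^*=\mu\,\eta_j\mathbf 1\{j\in S\}$, with independent $\eta_j\sim\mathrm{Bernoulli}(1-\epsilon)$. Put*
$$\Gamma=(k/p)^\phi e^{\phi(1+\phi)\mu^2/2},\qquad\Lambda=d_{\rm in}\Big(\frac{d_{\rm in}}{kb}\Big)^\theta\,\Gamma .$$
*Then every estimator of degree $D$ satisfies*
$$\mathbb E\|\hat\beta-\beta^*\|^2\ge k\mu^2(1-\epsilon-4\Gamma-2B\Lambda).$$

### 7.2 Proofs of the main results

**Proof of Theorem 1(a).** We prove the bound on the loss w.o.p., as Theorem 3 will need this form.

*The case $u=0$.* Here $\zeta>\gamma$, so $\log(p/k)\sim(1-\zeta)\log d=\rho\log d$. Soft thresholding at $\tau=\sqrt{2\log(p/k)}$ has loss at most
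$$\big(\tau\sqrt{|S|}+\|\xi_S\|\big)^2+\sum_i(|\xi_i|-\tau)_+^2 .$$
The last sum has mean at most $pe^{-\tau^2/2}=k$, and its square root is 1-Lipschitz in $\xi$. By Gaussian concentration, the loss is at most $(1+o(1))k\tau^2$, both w.o.p. and in mean.

*Choice of parameters when $u>0$.* For every $r>\rho$ close enough to $\rho$, there is $t\in[r,v)$ with
$$u-(\sqrt t-\sqrt r)^2>\alpha(v-t). \tag{6}$$
Indeed, if $u\le\alpha^2v$, take $t$ close to $v$. Otherwise $\rho<(1-\alpha)^2v$, and the choice $t=r/(1-\alpha)^2$ turns (6) into $r>(1-\alpha)(v-u/\alpha)$.

Fix such a pair with $r<\rho+\epsilon/4$, and let $g=\gamma-(\sqrt t-\sqrt r)^2$. By (2), (6) and $r>0$,
$$g>\alpha(1-t)>0,\qquad(1-\alpha)g>\alpha(\zeta-\gamma),\qquad g>\gamma-t .$$
We can therefore choose $\alpha'\in(\alpha,1)$ and $\eta>0$ so that $g_0=g-3\eta$ satisfies
$$g_0>\max\{6\eta,\ \gamma-t\},\qquad g_0/\alpha'>\max\{1-t,\ g_0+\zeta-\gamma+3\eta\}. \tag{7}$$
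For every integer $l$ put $\delta_l=d^{\gamma+(1-l)\eta}$. Let $R$ be the largest $l$ with $\delta_l\ge d^{g_0}$. Then $R$ is a constant and $\delta_{R-1}<d^{g-\eta}$. We use Algorithm 3 with
$$U=\{j:|Y_j|>\sqrt{2t\log d}\}.$$

*The weights.* Call a group *strong* if at least $m/L$ of its coordinates satisfy $\beta_j^{*2}\ge2r\log d$. Each such coordinate enters $U$ with probability at least $d^{-(\sqrt t-\sqrt r)^2-o(1)}$. An inactive coordinate enters with probability at most $d^{-t}$. Since $L=d^{o(1)}$, w.o.p. the following hold:

* strong groups have weight at least $d^{g-o(1)}$;
* inactive groups have weight at most $4d_{\rm in}d^{-t}+L\le\delta_R/8$;
* $b|U\setminus S|\le2d^{1-t}+L$.

Define the *index* of a group as the least integer $l$ with $\mathrm{wt}_U(\mathcal C)>\delta_l/8$, or $\infty$ if there is none. All indices are at least 1. Strong groups have index at most $R-1$, and inactive groups have index greater than $R$.

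*Peeling.* We claim that, for each $l\le R$, w.o.p. the tests at level $l$ accept vertices whose group has index $l-1$ and reject those whose group has index greater than $l$.

Assume the claim at all lower levels. Then groups of index at most $l-3$ are absent from $U^{(l)}$. So all weights in $U^{(l)}$ are at most $\delta_{l-3}=d^{3\eta}\delta_l\le\delta_l^{3/2}$. Since $sb/a\le d^{\zeta-\gamma+o(1)}$, (7) gives
$$b|U^{(l)}|\le2d^{1-t}+L+\frac{sb}a\,d^{3\eta}\delta_l\le\delta_l^{1/\alpha'} .$$
A group of index $l-1$ is rejected at all levels up to $l-2$, so it loses no vertex of part $l$. Its weight in $U^{(l)}$ is therefore w.o.p. at least $\delta_{l-1}/(16R)\ge200\delta_l$. A group of index greater than $l$ has weight at most $\delta_l/8$.

The set $U^{(l)}$ depends only on edges with an endpoint in parts $1,\dots,l-2$. The tests at level $l$ read none of these edges. Lemma 5 now proves the claim at level $l$.

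Thus w.o.p. all strong groups are selected and no inactive variable is. By (5), the loss is at most
$$(1+o(1))k+2r|S|\log d+s\cdot\frac mL\cdot4L=(2r+o(1))\,k\log d .\qquad\blacksquare$$

**Proof of Theorem 1(b).** We may assume $\rho>0$. Take $0<r<\rho$ and $\mu^2=2r\log d$. By (1) and continuity, some $\kappa<\alpha$ has $r<(1-\kappa)(v-u/\kappa)$. With $\phi=\kappa/(1-\kappa)$ this reads
$$u-\phi(1-\zeta)+\phi(1+\phi)r<0. \tag{8}$$
Since $k/p=kb/d\le d^{\zeta-1+o(1)}$, we get $\Gamma\le d^{-u-c_1}$ for some $c_1>0$.

If $\zeta=\gamma$, then $u=\gamma$, and we take $\theta=\phi$. In this case $\Lambda=d_{\rm in}(d_{\rm in}/d)^\phi e^{\phi(1+\phi)\mu^2/2}$, whose exponent in base $d$ tends to the left side of (8).

If $\zeta>\gamma$, then $\Lambda=d^{\gamma-\theta(\zeta-\gamma)+o(1)}\Gamma$. As $\theta\uparrow\alpha/(1-\alpha)$, the exponent $\gamma-\theta(\zeta-\gamma)$ tends to $(\gamma-\alpha\zeta)/(1-\alpha)\le u$. We take $\theta\in[\phi,\alpha/(1-\alpha))$ close enough to the upper end.

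In both cases $\Lambda\le d^{-c_2}$ for some $c_2>0$. Moreover $\omega=b^{(1+\theta)\alpha_0-\theta+o(1)}\le p^{-c_3}$ for some $c_3>0$, because $\theta/(1+\theta)<\alpha_0$. So $B\omega$, $B\Lambda$ and $\Gamma$ tend to zero when $D\le d^c$ and $c$ is small. Apply Proposition 7 with its parameter $\epsilon$ small and with $r$ close to $\rho$. $\blacksquare$

**Proof of Theorem 1(c).** Even with known labels, estimating $|S|$ unrestricted normal means has minimax risk $|S|$. This gives the lower bound.

For the upper bound we first recover the partition. To decide whether $i$ and $j$ share a group, delete both from the network. Let $m_0=\lfloor0.99m\rfloor$, and call a set of $m_0$ vertices *dense* if it spans at least $0.99a\binom{m_0}2$ edges.

By (4) and a union bound over at most $p^m$ sets, w.o.p. the edge count of every $m_0$-set is within $0.01a\binom{m_0}2$ of its mean. Every group then contains a dense set. If the largest group in an $m_0$-set makes up a fraction $1-x$ of it, the mean is at most $(1-x/2)a\binom{m_0}2$. Hence every dense set has at least $96\%$ of its vertices in one group.

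A maximal family of dense sets with pairwise intersections at most $m/2$ therefore has exactly one set per group. Vertex $i$ has mean degree at least $0.96am_0$ into the set of its own group, and at most $0.52am_0$ into any other. Its edges were not used to build the family. So w.o.p. the largest degree identifies its set, and likewise for $j$.

Now select the groups with $\|Y_{\mathcal C}\|^2>|\mathcal C|+m^{3/4}$. W.o.p. every group satisfies
$$\big|\|\xi_{\mathcal C}\|^2-|\mathcal C|\big|\le m^{3/4},\qquad|\langle\xi_{\mathcal C},\beta^*_{\mathcal C}\rangle|\le\sqrt L\,\|\beta^*_{\mathcal C}\| .$$
Then no inactive group is selected, and every unselected group has $\|\beta^*_{\mathcal C}\|^2=O(m^{3/4})$. Apply (5). $\blacksquare$

**Proof of Theorem 2.** (a) For $l=0,\dots,T$ and a small absolute constant $c$, put
$$\delta_l=\frac{2^{-l}d_{\rm in}}{200},\qquad q_l=c\,4^{-l}\min\{1,\lambda\},\qquad\tau_l^2=2\log\frac1{q_l},\qquad U^l=\{j:|Y_j|>\tau_l\}.$$
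Select $i$ if Diffuse$(i,U^l\setminus\{i\},\delta_l)$ accepts for some $l$.

We check the hypotheses of Lemma 4. First, $\delta_l\ge d_{\rm in}/(400L)\ge L^3$. W.o.p. inactive groups have weight at most $4q_ld_{\rm in}+L\le\delta_l/8$, so $U^+\subseteq S$. Also, w.o.p.,
$$b|S|\le2kb\le\frac{2d_{\rm in}^2}{L^7}\le\frac{\delta_l^2}{L^4},\qquad b|U^l|\le b|S|+2dq_l+L\le\frac{\delta_l^2}{240}.$$
So no inactive variable is selected.

Suppose a group has at least $2^{-l}m$ coordinates with $|\beta_j^*|\ge\tau_l$. Each enters $U^l$ with probability at least $1/2$. The weight of the group is then w.o.p. at least $50\delta_l$, and the whole group is selected.

If an active group has this property for no $l$, then
$$\sum_{j\in\mathcal C}\min\{\beta_j^{*2},4L\}\le2m\tau_0^2+\sum_{l<T}2^{-l}m\,\tau_{l+1}^2+2^{-T}m\cdot4L\le Cm\big(1+\log_+(1/\lambda)\big).$$
Sum over the active groups and apply (5).

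(b) Take $\epsilon=1/4$ and $\theta=\phi=1$, so that $B=128(D+1)^4$. Let $\mu^2=\log(1/(16B\lambda))$, which we may assume is positive. Then
$$\omega=\lambda K^2/p\le\lambda\le1/B,\qquad\Gamma\le\Lambda=\lambda e^{\mu^2}=1/(16B),$$
and $k/p\le\lambda\le1/2$. Proposition 7 gives risk at least $k\mu^2/2$. $\blacksquare$

**Proof of Theorem 3.** *Upper bound.* Write $\Sigma=I+ww^\top$. W.o.p. $\|w\|^2=O(k\log d/n)=o(1)$.

Suppose we have a pilot estimate $\tilde\beta$, possibly depending on $A$, whose error $e=\beta^*-\tilde\beta$ satisfies $\|e\|\le\kappa\sigma$ for a known constant $\kappa>0$. Take $N\asymp n$ fresh observations. Their residual vector $\mathbf r=y-X\tilde\beta$ has law $N(0,\nu I_N)$, where $\nu=\sigma_0^2+e^\top\Sigma e$. Put $Q=\|\mathbf r\|^2/(N\nu)$.

Given $\mathbf r$ and everything used so far, $\tilde\beta+X^\top\mathbf r/N$ is Gaussian, with mean and covariance
$$\beta^*+\langle w,e\rangle w+(Q-1)\Sigma e,\qquad\frac QN\big(\nu\Sigma-\Sigma ee^\top\Sigma\big).$$
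Except with superpolynomially small probability, $N(Q-1)^2\le L^{3/4}$. On that event, $\varsigma^2:=(1+2\kappa^2)\sigma^2/N$ exceeds $\|\mathbf r\|^2/N^2$. Add independent Gaussian noise of variance $\varsigma^2-\|\mathbf r\|^2/N^2$ to each coordinate, and call the resulting conditional law $P$.

The covariance of $P$ is $\varsigma^2(I+E)$, where $E$ has rank at most two and eigenvalues in $[-2/3,1/3]$. Its mean is within $O(L^{3/8}\varsigma)$ of $\beta^*+hw$, where $h$ is the multiple of $\varsigma$ nearest to $\langle w,e\rangle$. With $P_h=N(\beta^*+hw,\varsigma^2I)$, a Gaussian integral in at most three dimensions gives
$$\int(dP/dP_h)^2\,dP_h\le e^{O(L^{3/4})}.$$

There are $O(\sqrt N)$ possible values of $h$. For each fixed value, $(\beta^*+hw)/\varsigma$ is a signal in the sense of Section 3. So under $P_h$, averaged over the labels and the network, the rescaled loss bound of Theorem 1(a) fails with probability at most $e^{-cL}$. By Cauchy–Schwarz and a sum over $h$, it fails under $P$ with superpolynomially small probability.

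Finally, $\|hw\|\le\kappa\sigma\|w\|^2+\varsigma=o(\varsigma\sqrt{k\log d})$. For any fixed $\epsilon'>0$, this step therefore returns an estimate of $\beta^*$ with squared error at most
$$(2\rho+\epsilon')(1+2\kappa^2)\,\frac{\sigma^2k\log d}N .$$

Apply the step first with $\tilde\beta=0$, $\kappa=C_0$ and $\lfloor\epsilon'n\rfloor$ observations, which gives error $o(\sigma)$. Apply it again with $\kappa=\epsilon'$ and the remaining observations. Then project onto the ball of radius $C_0\sigma$. Since $n\le p$, the exceptional events contribute negligibly. Take $\epsilon'$ small.

*Lower bound.* Let $\vartheta$ be the random signal from the proof of Theorem 1(b), for which $\mu^2<2\log d$. Put $N=(1+\epsilon')n$ and $w=\vartheta/\sqrt N$. Draw independent $y_j\sim N(0,\sigma^2)$, and let the rows of $X$ be $(y_j/\sigma)w+G_j$ with independent $G_j\sim N(0,I_p)$.

This is a model in our class, with
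$$\beta^*=\frac{\sigma w}{1+\|w\|^2},\qquad\sigma_0^2=\frac{\sigma^2}{1+\|w\|^2}.$$
Given $y$, we have $X^\top y/\|y\|\sim N(t\vartheta,I)$ with $t=\|y\|/(\sigma\sqrt N)$. The projection of $X$ orthogonal to $y$ is independent pure noise.

With probability $1-o(1)$ we have $t\le1$. In that case $X$ can be simulated from $Y=\vartheta+\xi$ without using $A$: take $tY$ plus independent $N(0,(1-t^2)I)$ noise. Thus $\sqrt N\hat\beta/\sigma$ becomes an estimator of $\vartheta$ of the same degree. Theorem 1(b) gives
$$\mathbb E\|\hat\beta-\sigma w\|^2\ge(1-o(1))(2\rho-\epsilon')\,\frac{\sigma^2k\log d}N .$$
On the other hand, $\mathbb E\|\beta^*-\sigma w\|^2\le\sigma^2\mathbb E\|w\|^6=o(\sigma^2k\log d/n)$. The triangle inequality in $L^2$ completes the proof. $\blacksquare$

### 7.3 Proofs of the auxiliary results

**Proof of Lemma 4.** In this proof write $\delta_t=2^{-t}\delta$ and $x_t=30\cdot2^t$. Then $x_t\le\delta_t$ for $t\le T$. Call a group *light* if its weight in $U$ is at most $\delta/8$, and *heavy* if it is at least $32\delta$. W.o.p., for all $t\le T$, light groups have weight at most $\delta_t/2$ in $U_t$, and heavy groups have weight at least $16\delta_t$ in $U_t$.

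We prove by induction that, w.o.p.,
$$b|W_t|\le\delta_t^2/x_t,\qquad\text{and heavy groups have weight at least }4\delta_t\text{ in }W_t. \tag{9}$$
This holds for $t=1$, since $\delta_1^2/x_1=\delta^2/240$.

Given the layers and $W_t$, the degrees $\deg(j,W_t)$ for $j\in U_{t+1}\cup\{i\}$ are independent. Their means are $b|W_t|+(a-b)|\mathcal C(j)\cap W_t|$. The second term is at most $\delta_t/2$ for a light group and at least $2\delta_t$ for a heavy one. By (4) and (9), a light vertex passes, or a heavy vertex fails, with probability at most
$$2\exp\Big(-\frac{\delta_t^2/4}{2b|W_t|+3\delta_t/2}\Big)\le2e^{-x_t/14}\le2\cdot8^{-t-1}. \tag{10}$$

So for $t<T$, w.o.p. each heavy group keeps at least a quarter of its vertices in $U_{t+1}$. Using $8^t\le L^3$, we also have w.o.p.
$$b|W_{t+1}|\le b|U^+|+L+\tfrac12\,8^{-t}\,b|U|\le\frac{8^{-t}\delta^2}{240}=\frac{\delta_{t+1}^2}{x_{t+1}} .$$
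This proves (9). Now apply (10) to $i$ at step $T$, where $x_T\ge30L$. $\blacksquare$

**Proof of Lemma 5.** Note that $L=\delta^{o(1)}$. If $\alpha=1/2$, then $\delta^{1/\alpha'}\le\delta^2/L^4$ and Lemma 4 applies. So let $\alpha=\alpha_0<1/2$.

*Rejection.* The sets $Z(W,h)$ depend only on edges with an endpoint in $V_1$. The calls to Diffuse read edges inside $V_3\cup\{i\}$. Lemma 4 and a union bound give the rejection claim.

*A good set suffices for acceptance.* Suppose $\mathcal C=\mathcal C(i)$ has weight at least $200\delta$. W.o.p. its weight in each of $V_1,V_2,V_3$ is at least $32\delta$. For $W\subseteq V_1$ write $P=|W\cap\mathcal C|$, and call $W$ *good* if
$$aP\ge16\max\{L,\ b|W|\}.$$

Suppose $W\in\mathcal W$ is good, and let $h=\lceil aP/2\rceil$. The edges from $V_3$ to $W$ are independent of $\mathcal W$. So w.o.p. $Z(W,h)$ contains $\mathcal C\cap V_3$.

A vertex whose group has fewer than $P/16$ members in $W$ has mean degree at most $aP/8$ into $W$. W.o.p. all such vertices are excluded. Thus $Z(W,h)$ meets at most $16|W|/P\le a/b$ groups, each in at most $\delta^{3/2}/a$ vertices. Therefore $b|Z(W,h)|\le\delta^{3/2}\le\delta^2/L^4$, and Diffuse accepts by Lemma 4.

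*A good set exists.* If $\mathrm{wt}_{V_1}(\mathcal C)\ge16\Delta$, then $V_1$ is good. Otherwise the vertices of $\mathcal C\cap V_1$ have mean degree at most $17\Delta$ in $V_1$, so w.o.p. they all lie in $V_1^\circ$.

Consider a nonempty set $I\subseteq\mathcal C\cap V_1$ with $|I|\le1/a$. At least $16\delta/a$ other vertices of $\mathcal C\cap V_1$ are independently adjacent to $I$, each with probability at least $a|I|/2$. By (4), $I$ has fewer than $\delta|I|$ neighbours in $\mathcal C\cap V_1$ with probability at most $2e^{-0.8\delta|I|}$. By a union bound, w.o.p. this happens for no such $I$.

Take $I\subseteq W\cap\mathcal C$ of size $\min\{P,\lfloor1/a\rfloor\}$. We see that whenever $aP<16L$, a spreading move multiplies $P$ by at least $\delta'=\delta/(32L)$. It multiplies $|W|$ by at most $36\Delta$.

Start from a vertex of $\mathcal C\cap V_1$. Until $W$ is good or $J$ filtering moves have been made, proceed as follows.

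* If $aP<16L$, spread.
* Otherwise $16L\le aP<16b|W|$. Filter with a new vertex of $\mathcal C\cap V_2$. Its edges are independent of the past. So w.o.p. the new $P$ is at least $aP/2$, and the new $|W|$ is at most $2(aP+b|W|)\le34b|W|$.

After $f$ filtering moves and $t$ spreading moves,
$$p\ge P\ge(a/2)^f(\delta')^t,\qquad1\le|W|\le(34b)^f(36\Delta)^t .$$
Fix $\alpha''\in(\alpha,\alpha')$, so that $\delta'\ge(36\Delta)^{\alpha''}$. The two inequalities combine to give
$$p\ge\big[(a/2)(34b)^{-\alpha''}\big]^f\ge p^{c'f}$$
for a constant $c'>0$, by (H).

Choose $J>1/c'$. Then $f<J$ throughout. Also $(\delta')^t\le p(2/a)^f\le p^{J+1}$, so $t\le(J+1)\log p$. The process therefore stops at a good set in $\mathcal W$. $\blacksquare$

**Proof of Lemma 6.** We construct a random variable $\Psi$ with $\mathbb E\Psi^2\le2\Pi^{1+\theta}$ and $\mathbb E\Psi f=\mathbb Exf$ for every $f$ of degree at most $D$. Cauchy–Schwarz then gives the lemma.

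Let $P_e=\mathbb E[A_e\mid z]$. For a set $H$ of pairs, let $\chi_H=\prod_{e\in H}(A_e-b)$. Those with $|H|\le D$ span the polynomials of degree at most $D$.

Let $\mathcal G$ consist of $\varnothing$ and all connected edge sets of size at most $D$ that touch $i$. Write $V(F)$ for the vertex set of $F$, with $V(\varnothing)=\{i\}$. Put
$$\pi_F=\prod_{j\in V(F)\setminus\{i\}}\pi_j,\qquad\mathsf w(F)=a^{|F|}\,\epsilon^{1-|V(F)|}\,\pi_F .$$

*Step 1: two representations of each subgraph.* For $F\in\mathcal G$, define
$$\psi_F=g_F\prod_{e\in F}\frac{A_e-P_e}{P_e(1-P_e)},$$
where $g_F$ is either $1$ or $\mathbf 1_{E_F}/\mathbb P(E_F)$. Here $E_F$ is the event that all labels on $V(F)$ are equal and active, so $\mathbb P(E_F)=\Pi\pi_F$. We take $g_\varnothing=1$.

The first choice gives $\mathbb E\psi_F^2\le(2/b)^{|F|}$. The second gives $\mathbb E\psi_F^2\le(2/a)^{|F|}/(\Pi\pi_F)$. For $F\ne\varnothing$, take the choice with the smaller bound. Bounding the minimum by a weighted geometric mean,
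$$\mathbb E\psi_F^2\le\big(2b^{-\theta}a^{\theta-1}\big)^{|F|}(\Pi\pi_F)^{\theta-1}. \tag{11}$$

With either choice, $g_F\ge0$, $\mathbb Eg_F=1$, and $g_F$ depends only on the labels in $V(F)$. Conditioning on $z$ shows that the $\psi_F$ are mutually orthogonal, and that
$$N_{FH}:=\mathbb E\,\psi_F\chi_H=\mathbf 1\{F\subseteq H\}\ \mathbb E\Big[g_F\prod_{e\in H\setminus F}(P_e-b)\Big]. \tag{12}$$

*Step 2: a triangular system.* By (12), $N_{FF}=1$. Let $F\subseteq H$ both lie in $\mathcal G$. The product in (12) lies between $0$ and $a^{|H\setminus F|}$. It vanishes unless every edge of $H\setminus F$ joins equal labels.

Each vertex of $V(H)\setminus V(F)$ is joined to $V(F)$ by a path in $H\setminus F$. So, given the labels on $V(F)$, each such vertex $j$ must take one prescribed label. This has probability at most $\pi_j/\epsilon$. Hence
$$0\le N_{FH}\le\mathsf w(H)/\mathsf w(F),\qquad\text{and likewise}\qquad0\le\mathbb E\,x\chi_H\le\Pi\,\mathsf w(H).$$

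Define numbers $c_H$, $H\in\mathcal G$, recursively by
$$\sum_{F\in\mathcal G,\ F\subseteq H}c_FN_{FH}=\mathbb E\,x\chi_H .$$
By induction on $h=|H|$,
$$|c_H|\le(h+1)^h\,\Pi\,\mathsf w(H). \tag{13}$$
Indeed $c_\varnothing=\Pi$, and for $h\ge1$,
$$1+\sum_{l<h}\binom hl(l+1)^l\le1+\sum_{l<h}\binom hlh^l\le(h+1)^h .$$

Let $\Psi=\sum_{F\in\mathcal G}c_F\psi_F$. Then $\mathbb E\Psi\chi_H=\mathbb Ex\chi_H$ for all $H\in\mathcal G$.

A general $H$ with $|H|\le D$ splits into the component $H_0\in\mathcal G$ of $i$ and a remainder $H_1$ on vertices outside $V(H_0)$. An element of $\mathcal G$ is contained in $H$ exactly when it is contained in $H_0$. By (12) and independence of the labels, passing from $H_0$ to $H$ multiplies both sides of the identity by $\mathbb E\chi_{H_1}$. So the identity holds for $H$ as well.

*Step 3: the norm.* By (11), (13) and $|V(F)|-1\le|F|$, every nonempty $F\in\mathcal G$ has
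$$c_F^2\,\mathbb E\psi_F^2\le\Pi^{1+\theta}\,\pi_F^{1+\theta}\,\big(2\epsilon^{-2}(D+1)^2\omega\big)^{|F|}.$$
There are at most $(D+1)^{2h}$ sets $F$ with $h$ edges and a given vertex set. The sum of $\pi_F^{1+\theta}$ over vertex sets with $l$ vertices other than $i$ is at most $M^l/l!$. By orthogonality,
$$\mathbb E\Psi^2\le\Pi^2+\Pi^{1+\theta}\sum_{h\ge1}\Big(\frac{B\omega}4\Big)^h\sum_{l\le h}\frac{M^l}{l!}\le\Pi^{1+\theta}\Big(1+3\sum_{h\ge1}4^{-h}\Big)=2\Pi^{1+\theta}.\qquad\blacksquare$$

**Proof of Proposition 7.** The likelihood ratio of an active coordinate against an inactive one is
$$\ell_j=\epsilon+(1-\epsilon)e^{\mu Y_j-\mu^2/2}\ge\epsilon .$$
Given $Y$, the labels are independent, and the law of $A$ given the labels is unchanged. Moreover,
$$\Pi_j:=\mathbb P(j\in S\mid Y)=\frac{k\ell_j}{k\ell_j+p-k}\le\frac{2k}p\,\ell_j .$$
Each active label has posterior probability $\pi_j=\Pi_j/s$. Each inactive label has posterior probability $\pi_j/\ell_j\le\pi_j/\epsilon$. So, conditionally on $Y$, we are in the setting of Lemma 6.

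Let $\mathbb E_0$ denote expectation under $Y_j\sim N(0,1)$. By convexity, $\mathbb E_0\ell_j^{1+\phi}\le e^{\phi(1+\phi)\mu^2/2}$. Therefore
$$\mathbb E\,\Pi_j^{1+\theta}\le\mathbb E\,\Pi_j^{1+\phi}=\frac kp\,\mathbb E_0\big[\ell_j\Pi_j^\phi\big]\le\frac{2k}p\,\Gamma .$$
Fix $i$. It follows that $\omega\,\mathbb EM\le2\omega ms^{-\theta}\Gamma=2\Lambda$. By Markov's inequality, the event $\mathcal B=\{B\omega M>1\}$ has probability at most $2B\Lambda$. This event is independent of $Y_i$.

Let $f=\hat\beta_i$, conditioning on any independent randomness it uses. We have $\mathbb E[\beta_i^*\mid Y,z,A]=\mu\,h(Y_i)\,x$ for a function $h$ with values in $[0,1]$. Using Lemma 6 off $\mathcal B$ and Cauchy–Schwarz on $\mathcal B$,
$$\mathbb E[f\beta_i^*\mid Y]^2\le\mu^2\big(2\Pi_i^{1+\theta}+\Pi_i\mathbf 1_{\mathcal B}\big)\,\mathbb E[f^2\mid Y].$$
Expanding the square, minimising over $\mathbb E[f^2\mid Y]$ and averaging over $Y$ gives
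$$\mathbb E(f-\beta_i^*)^2\ge\mathbb E\beta_i^{*2}-\mu^2\,\mathbb E\big[2\Pi_i^{1+\theta}+\Pi_i\mathbf 1_{\mathcal B}\big]\ge\frac kp\,\mu^2(1-\epsilon-4\Gamma-2B\Lambda).$$
Sum over $i$. $\blacksquare$

## 8 Conclusion

A network remains useful for sparse estimation well below the threshold for clustering it. The group lasso rate survives at any constant factor below the Kesten–Stigum threshold. Further down, the cost per active variable is $2\rho\log d$. It reaches the cost of the lasso exactly when $\gamma\le\alpha\zeta$, the clustering barrier for the subnetwork on the true support. The gain comes from letting the responses choose the part of the network on which diffusion runs.

Four questions remain open: adapting to unknown $K,s,a,b$; finding the sharp constant at bounded or polylogarithmic degree; treating overlapping groups; and attaining the constant of Theorem 1 with a single convex penalty.
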